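# Coordinates and Look-Ahead in Renewable Sieve Estimation for the Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

COLSA (Hu et al., 2026) fits the Cox model in one pass, using a polynomial log-baseline hazard whose degree grows along the stream. It works in the Bernstein basis, stores the accumulated Hessian at $\rho$ times the current degree, and enlarges that matrix with a pseudoinverse. Its efficiency has been attributed to a sufficiently large look-ahead factor $\rho$. A pooled sieve estimator does not depend on the basis, and we ask whether this one does. It does, and look-ahead turns out to be neither sufficient nor necessary for efficiency. In the monomial basis, in exact arithmetic and for every $\rho>1$, the error in the regression coefficient can stay above a negative power of $\log N$. In the Bernstein basis the estimator is efficient for every $\rho>1$, and a ridge term removes the need for look-ahead altogether. Look-ahead does affect the hazard estimate, whose asymptotic loss we compute exactly. At the recommended tuning, this loss is $0.838$ times that of the pooled sieve estimator.

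## 1. Introduction

Survival data from registries and hospital networks often arrive in batches that cannot be pooled or revisited. The partial likelihood of Cox (1972) couples all subjects through risk sets, which makes it hard to update. Hu, Gong, Shi, Zhou and Song (2026) avoid this difficulty with COLSA. They model the log-baseline hazard by a polynomial of degree proportional to $N^\nu$, where $N$ is the sample size so far. The likelihood of past batches is replaced by a quadratic.

The delicate step is raising the degree, because the Hessian of discarded data is unknown in the new directions. COLSA computes each batch's Hessian at $\rho$ times the degree in use. Beyond that degree, it *lifts* the stored matrix with the Moore–Penrose inverse of the degree elevation matrix. Hu et al. state that the estimator is efficient when $\rho$ is large enough. Their reasoning is that the lift then affects only a small fraction, $\rho^{-1/\nu}$, of the subjects.

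A pseudoinverse depends on coordinates, whereas the sieve and the likelihood do not. We therefore ask: **does the choice of polynomial basis affect the statistical behavior of COLSA, and what does the look-ahead contribute?** The answer has three parts.

First, any uniformly bounded lift gives an efficient estimator with valid Wald intervals, for every $\rho>1$. Batches after the first may have any sizes. The Bernstein lift is bounded because it coincides with truncation of the Legendre series.

Second, the same algorithm in the basis $1,t,t^2,\dots$ fails for every $\rho>1$. The small fraction of lifted Hessians is enough to stop the sieve from growing in effect.

Third, in the Bernstein basis the algorithm acts on the hazard as an explicit shrinkage filter determined by $\rho$ and $\nu$. With moderate look-ahead it improves on the pooled estimator that it was designed to imitate.

## 2. Related Work

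**Renewable Estimation for the Cox Model.** The incremental score equation is due to Luo & Song (2020), and the algorithm studied here is Algorithm 1 of Hu et al. (2026). That paper states a convergence rate and efficiency for large $\rho$, smoothness $q\ge2$, and streams in which no batch dominates. We do not use its proofs. They treat the lift $RHR^\top$ in place of the pseudoinverse lift. They also compare the $L^2$ norm with the normalized Euclidean norm of Bernstein coefficients uniformly in the degree, which fails for Legendre polynomials.

**Growing Bases in Streaming Data.** Quan & Lin (2024) introduced pre-estimation for one-pass regression, and Zhang & Simon (2022) obtained optimal rates for sieve stochastic gradient descent. Chen et al. (2027) prove asymptotic normality for zero-padded stochastic gradient descent in a partially linear model with a fixed orthonormal basis.

The closest recent work is Yi, Wang & Zhao (2026), which builds on Xue & Yao (2022). They transport the score and Hessian of a penalized spline fit by an explicit $L^2$ projection. They prove the rate $N^{-2/5}$ and first-order agreement with an offline fit, and their simulations show a gain over a naive transport. To our knowledge, no earlier work proves that the choice of lift can destroy every polynomial rate, or finds the exact loss as a function of the look-ahead.

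**Borrowed Ideas.** The identity between Bernstein and Legendre degree reduction is due to Lutterkort, Peters & Reif (1999). A variance factor $1/(1+\nu)$ is classical for recursive kernel estimators (Yamato, 1971; see also Hall & Patil, 1994), and it is the limit of our constant as $\rho\to\infty$. Appendix A.3 uses a quadratic potential of the kind familiar from online Newton methods (Hazan et al., 2007), and the classical cutoff built by repeated convolution (Hörmander, 1983).

## 3. Methodology

### 3.1. Problem Formulation

Follow-up ends at time $1$. Subjects are i.i.d., with covariate $X\in\mathbb R^d$, observed time $Y$ and event indicator $\Delta$. The hazard is $\exp\{\beta_0^\top X+g_0(t)\}$. Batch $k=1,\dots,K$ has $n_k$ subjects. Put $N_k=n_1+\dots+n_k$ and $N=N_K$.

We work in the Hilbert space $\mathcal H=\mathbb R^d\oplus L^2[0,1]$ with norm $\|\cdot\|$. An element $v=(b,g)$ is identified with the function $v(x,t)=b^\top x+g(t)$, and $\theta_0=(\beta_0,g_0)$. For an operator $H$, write $H[u,v]=\langle Hu,v\rangle$ and $H[v]=H[v,v]$. The log-likelihood of batch $k$ and its negative Hessian are

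$$\ell_k(\theta)=\sum_{i}\Big\{\Delta_i\theta(X_i,Y_i)-\int_0^{Y_i}e^{\theta(X_i,t)}dt\Big\},\qquad H_k(\theta)[u,v]=\sum_i\int_0^{Y_i}(uve^{\theta})(X_i,t)\,dt,$$

where the sums run over the batch. Let $U_k(\theta)[v]$ be the derivative of $\ell_k$ in direction $v$, and let $A=\mathbb EH_k(\theta_0)/n_k$ be the information operator. Define

$$w(t)=\mathbb E\big[1\{Y\ge t\}e^{\theta_0(X,t)}\big],\qquad \mu(t)=\mathbb E\big[X1\{Y\ge t\}e^{\theta_0(X,t)}\big]/w(t).$$

The efficient information for $\beta_0$ is $\mathcal I=\mathbb E\int_0^Y\{X-\mu(t)\}^{\otimes2}e^{\theta_0(X,t)}dt$.

### 3.2. The Renewable Update and Its Lift

Let $\mathcal S_j\subset\mathcal H$ consist of the pairs $(b,g)$ with $g$ a polynomial of degree at most $j$. Let $P_j$ be the orthogonal projection onto $\mathcal S_j$. The active and look-ahead degrees are

$$p_k=\lfloor C_0N_k^\nu\rfloor,\qquad \bar p_k=\lfloor\rho C_0N_k^\nu\rfloor,\qquad \rho\ge1.$$

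Write $V_k=\mathcal S_{p_k}$, $p=p_K$ and $\kappa=\rho^{-1/\nu}$. Starting from $\tilde H_0=0$, the estimate $\tilde\theta_k=(\tilde\beta_k,\tilde g_k)\in V_k$ solves

$$\tilde H_{k-1}[\tilde\theta_k-\tilde\theta_{k-1},v]=U_k(\tilde\theta_k)[v]\qquad(v\in V_k).\tag{1}$$

Choose a polynomial basis for each degree, and let $R$ be the matrix of the inclusion $\mathcal S_j\subset\mathcal S_{j'}$. COLSA lifts a stored matrix $H$ from degree $j$ to degree $j'$ as $R^{\dagger\top}HR^\dagger$. Since $R^\dagger R=I$, the matrix $R^\dagger$ represents a projection $Q_j$ onto $\mathcal S_j$ that leaves $b$ unchanged. The lifted form is $v\mapsto H[Q_jv]$. This is the only place where the basis enters.

- **Monomial basis.** Here $R$ appends zeros, so $Q_j$ deletes the powers $t^m$ with $m>j$.
- **Bernstein basis.** Lutterkort et al. (1999) prove that the best degree-$j$ approximation of a degree-$j'$ polynomial in $L^2[0,1]$ is also its best approximation in the Euclidean norm of degree-$j'$ Bernstein coefficients. Hence $Q_j=P_j$.

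In both cases $Q_jQ_{j'}=Q_j$ for $j\le j'$, so successive lifts telescope. The accumulated Hessian is the case $\sigma=0$ of

$$\tilde H_k[v]=\sum_{l\le k}\Big\{H_l(\tilde\theta_l)[Q_{\bar p_l}v]+\sigma n_l\|v-Q_{\bar p_l}v\|^2\Big\}.\tag{2}$$

The reported covariance $\tilde\Sigma$ of $\tilde\beta_K$ is the $\beta\beta$ block of the inverse of $\tilde H_K$ on $V_K$.

### 3.3. A Variant without Look-Ahead

Take $Q_j=P_j$, $\rho=1$ and any $\sigma>0$ in (2). Only the Hessian of the active degree is then stored. When the degree rises at batch $k$, one lifts this matrix and adds the ridge term $\sigma N_{k-1}\|v-P_{p_{k-1}}v\|^2$.

## 4. Theoretical Guarantees

### 4.1. Regularity Conditions

Fix $B>1$ and $q>3/2$. Let $\mathcal M$ be the class of laws satisfying (C1)–(C3).

(C1) $|X|\le B$, $|\beta_0|\le B$ and $\operatorname{Cov}(X)\succeq B^{-1}I$.

(C2) The Hölder norm of order $q$ of $g_0$ is at most $B$. (For $q=2$, $g_0'$ is Lipschitz.)

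(C3) Given $X$, the censoring time is independent of the event time and has hazard at most $B$ on $[0,1)$.

The remaining conditions concern the algorithm.

(C4) $0<\nu<\min\{1/4,\,1/(2q)\}$.

(C5) The $Q_j$ are projections of $\mathcal H$ onto $\mathcal S_j$ that leave $b$ unchanged, and $\sup_j\|Q_j\|<\infty$. Either $\rho>1$ or $\sigma>0$.

The bound on the censoring hazard is not among the conditions of Hu et al. We use it to make $\mu$ Lipschitz. The Bernstein lift satisfies the norm bound in (C5), and the monomial lift does not. Put $\alpha=\min\{q\nu,(1-\nu)/2\}$, so that $3\nu/2<\alpha<1/2$.

Limits are taken along arbitrary sequences of laws in $\mathcal M$ and deterministic batch schedules with $n_1\to\infty$. The first batch may grow arbitrarily slowly relative to $N$.

### 4.2. Main Results

**Theorem 4.1** (Bounded lifts are efficient). *Assume (C1)–(C5). With probability tending to one, all iterates exist and are unique. Moreover $\|\tilde\theta_K-\theta_0\|=O_P(N^{-\alpha})$. If also $\nu>1/(2q+2)$, then*

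$$\sqrt N\,\mathcal I^{1/2}(\tilde\beta_K-\beta_0)\xrightarrow{d}\mathcal N(0,I),\qquad N\tilde\Sigma=\mathcal I^{-1}+o_P(1).$$

This covers COLSA for every $\rho>1$, and the variant of Section 3.3.

**Theorem 4.2** (The monomial lift fails). *Let $d=1$, assume (C4), and run COLSA in the monomial basis with any $\rho>1$. Let the batch sizes $n_2,n_3,\dots$ be bounded by a constant.*

*(a) For every schedule with $n_1$ large, some law in $\mathcal M$ has*

$$\beta_0\ge c\,(n_1^\nu+\log N)^{-(q+1)},$$

*and yet $|\tilde\beta_K|\le N^{-1/4}$ and $\tilde\Sigma\le C/N$ with probability tending to one.*

*(b) There are a fixed law in $\mathcal M$ and a sequence of schedules with $n_1\to\infty$ along which*

$$\mathbb P\big\{|\tilde\beta_K-\beta_0|\ge(\log N)^{-(q+2)}\big\}\to1.$$

In particular, if $n_1=N^{o(1)}$, the monomial version has no uniform polynomial rate, and the worst-case coverage of its Wald intervals tends to zero. For $\nu>1/(2q+2)$, the Bernstein version is efficient on the same data.

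For the hazard we use the Fisher loss $A[\theta-\theta_0]$. For $j\ge1$, let $\phi_j\in\mathcal S_j$ be $A$-orthogonal to $\mathcal S_{j-1}$ with $A[\phi_j]=1$. Put $\gamma_j=A[\theta_0,\phi_j]$. Define $\varphi(x)=1$ for $x>1$, and

$$\varphi(x)=\frac{(1-\kappa)x^{1/\nu}}{1-\kappa x^{1/\nu}}\quad(0\le x\le1),\qquad \mathcal V=\int_0^1\frac{1-x^{1/\nu}}{(1-\kappa x^{1/\nu})^2}\,dx.$$

Let $\hat\theta$ be the maximum likelihood estimator on $\mathcal S_p$ computed from the pooled data.

**Theorem 4.3** (Exact loss). *Assume (C1)–(C4) and $\max_kn_k=o(N)$. For COLSA in the Bernstein basis with $\rho>1$,*

$$A[\tilde\theta_K-\theta_0]=\sum_{j\ge1}\varphi(j/p)^2\gamma_j^2+\mathcal V\,\frac pN+o_P(N^{-2\alpha}),$$

*whereas*

$$A[\hat\theta-\theta_0]=\sum_{j>p}\gamma_j^2+\frac pN+o_P(N^{-2\alpha}).$$

**Corollary 4.4** (Comparison with pooling). *In Theorem 4.3, fix the law and let $\nu=1/(2q+1)$.*

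*(a) If $q=2$, then $A[\tilde\theta_K-\theta_0]/A[\hat\theta-\theta_0]\to\mathcal V$ in probability.*

*(b) Suppose $m^{2q}\sum_{j>m}\gamma_j^2$ has a positive limit, and give each estimator its own asymptotically optimal $C_0$. Then the ratio of losses tends in probability to $\mathcal B^\nu\mathcal V^{1-\nu}$, where $\mathcal B=1+2q\int_0^1\varphi(x)^2x^{-2q-1}dx$. As $\rho\to\infty$, this limit tends to $2^\nu/(1+\nu)<1$.*

**Remark (Source of the Gain).** COLSA looks ahead in the Hessian but not in the score. A new coordinate therefore starts with positive precision and estimate zero, and it is shrunk. The same shrinkage could be applied to pooled data. Since $\varphi(x)\le x^q$, it does not increase the leading worst-case bias over an ellipsoid $\sum j^{2q}\gamma_j^2\le L$.

## 5. Numerical Values

Expanding the integrand gives

$$\mathcal V=\sum_{m\ge0}\frac{(m+1)\,\nu\,\kappa^m}{(m+\nu)(m+1+\nu)}.$$

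So $\mathcal V$ decreases in $\rho$, diverges like $\nu\log\{1/(\rho-1)\}$ as $\rho\downarrow1$, and tends to $1/(1+\nu)$ as $\rho\to\infty$. Hu et al. recommend $\nu=1/5$ and $\rho=2$. For $\nu=1/5$ the series gives:

| $\rho$ | 1.1 | 1.5 | 2 | 3 | $\infty$ |
|---|---|---|---|---|---|
| $\mathcal V$ | 0.989 | 0.855 | 0.838 | 0.834 | 0.833 |

These are limits, and we report no simulations. All bases give identical iterates while $p_k\le\bar p_1$, which at the recommended tuning lasts until about $32n_1$ subjects. Theorem 4.2 concerns much longer streams.

## 6. Conclusion

COLSA is efficient because its lift is bounded, a property that it inherits from the Bernstein basis. An implementation in another basis can retain this property by using the $L^2$ projection explicitly. The look-ahead factor has no first-order effect on $\tilde\beta_K$, and it sets the shrinkage of the hazard estimate. Our results require a growing first batch and a fixed $C_0$. We have not determined whether the logarithmic exponents in Theorem 4.2 are sharp.

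## A. Proof of Main Theorems

Constants $c,C>0$ do not depend on the batch schedule or, unless stated, on the law in $\mathcal M$. We take $n_1$ large and write $\|v\|_\infty=\sup_{|x|\le B,\,t}|v(x,t)|$. Four standard facts are used.

- (F1) A function with Hölder norm of order $s$ at most $1$ is uniformly within $Cj^{-s}$ of a polynomial of degree $j\ge1$ (Jackson's theorem; DeVore & Lorentz, 1993).
- (F2) $\|v\|_\infty\le Cj\|v\|$ on $\mathcal S_j$ for $j\ge1$, by expansion in Legendre polynomials.
- (F3) $\sum_{l\le k}n_lN_l^{-s}\le N_k^{1-s}/(1-s)$ for $0\le s<1$.
- (F4) Independent centered Hilbert-space vectors with $\|\zeta_i\|\le b$ and $\sum\mathbb E\|\zeta_i\|^2\le s^2$ satisfy $\mathbb P(\|\sum\zeta_i\|\ge x)\le2\exp\{-x^2/(2s^2+2bx/3)\}$ (Pinelis, 1994).

Conditions (C1)–(C3) give $\mathbb P(Y=1\mid X)\ge c$. Hence $c\|v\|^2\le A[v]\le C\|v\|^2$ and $w\ge c$. They also make $w$ and $\mu$ Lipschitz. The score $\xi_k=U_k(\theta_0)$ is a counting-process martingale integral, so $\mathbb E\xi_k[v]=0$ and $\operatorname{Var}\xi_k[v]=n_kA[v]$.

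### A.1. Technical Details for the Linearized Recursion

Assume (C5) and write $\bar Q_l=Q_{\bar p_l}$. The population version of (2) is

$$G_k[v]=\sum_{l\le k}n_l\big\{A[\bar Q_lv]+\sigma\|v-\bar Q_lv\|^2\big\}.$$

It has two properties.

- (G1) $G_k-G_{k-1}$ is positive semidefinite and agrees with $n_kA$ on $V_k\times V_k$.
- (G2) $\|G_k\|\le CN_k$, and $G_k[v]\ge cN_k\|v\|^2$ on $V_k$.

If $\sigma>0$, the lower bound holds term by term. If $\rho>1$, the batches $l\le k$ with $N_l\ge\kappa N_k$ have $\bar p_l\ge p_k$ and contain at least $(1-\kappa)N_k$ subjects, which gives the bound.

We say that $z_k\in V_k$ is *driven by* linear functionals $y_k$ if $z_0=0$ and

$$G_k[z_k,v]-G_{k-1}[z_{k-1},v]=y_k[v]\qquad(v\in V_k).$$

Given $u_K\in V_K$, define its *dual sequence* backwards by letting $u_{k-1}$ be the $G_{k-1}$-orthogonal projection of $u_k$ onto $V_{k-1}$. Each such projection has norm at most $C$ by (G2). Telescoping gives

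$$G_K[z_K,u_K]=\sum_ky_k[u_k],\tag{3}$$

$$G_K[x,u_K]=G_k[x,u_k]+\sum_{l>k}n_lA[x,u_l]\qquad(x\in V_k).\tag{4}$$

**Lemma A.1** (Energy bound). *Assume (G1) and (G2). For any $v_k\in V_k$, put*

$$\Gamma=\sqrt N\|u_K-v_K\|+\sum_{k\ge2}\sqrt{N_{k-1}}\,\|v_k-v_{k-1}\|.$$

*Then*

$$\max_kN_k\|u_k-v_k\|^2+\sum_kn_k\|u_k-v_k\|^2+\sum_{k\ge2}N_{k-1}\|u_k-u_{k-1}\|^2\le C\Gamma^2.\tag{5}$$

*If $z_k$ is driven by $\langle F_k-F_{k-1},\cdot\rangle$ with $F_0=0$, then*

$$\big|G_K[z_K,u_K]-\langle F_K,v_K\rangle\big|\le C\Gamma\Big(\sum_{k\in\mathcal K}\|F_k\|^2/N_k\Big)^{1/2},\tag{6}$$

*where $\mathcal K=\{k<K:p_{k+1}>p_k\}\cup\{K\}$.*

*Proof.* Let $x_k=u_k-v_k$ and

$$\mathcal E_k=G_k[x_k]+\sum_{l>k}\big\{n_lA[x_l]+G_{l-1}[u_l-u_{l-1}]\big\}.$$

By (G1), $G_k[x_k]=G_{k-1}[x_k]+n_kA[x_k]$. By Pythagoras,

$$G_{k-1}[x_{k-1}]+G_{k-1}[u_k-u_{k-1}]=G_{k-1}[x_k+v_k-v_{k-1}].$$

Thus $\mathcal E_{k-1}$ arises from $\mathcal E_k$ by replacing $G_{k-1}[x_k]$ with the last expression. The triangle inequality gives

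$$\mathcal E_{k-1}^{1/2}\le\mathcal E_k^{1/2}+C\sqrt{N_{k-1}}\|v_k-v_{k-1}\|.$$

So $\mathcal E_k\le C\Gamma^2$ for all $k$, which bounds the first two terms of (5).

For the third term, let $y=u_k-u_{k-1}$. By (G1) and (G2),

$$N_{k-1}\|y\|^2\le CG_{k-1}[y]+C\min(n_k,N_{k-1})\|y\|^2.$$

The vector $y$ is the residual from projecting $u_k-v_{k-1}$, so $\|y\|\le C\|x_k\|+C\|v_k-v_{k-1}\|$. Insert this on the right and sum over $k$.

Finally, (3) and summation by parts give

$$G_K[z_K,u_K]=\langle F_K,u_K\rangle-\sum_{k<K}\langle F_k,u_{k+1}-u_k\rangle.$$

Terms with $k\notin\mathcal K$ vanish. Cauchy–Schwarz and (5) give (6). $\square$

For a unit vector $h\in V_K$, choose $u_K$ so that $G_K[u_K,\cdot]=N\langle h,\cdot\rangle$ on $V_K$. We use two choices of $h$, each with a target $v$ and a scale $\Gamma_*$.

**Choice I.** Let $h$ be arbitrary, $v_k=v=0$ and $\Gamma_*=\sqrt N$. Then $\Gamma\le C\Gamma_*$ by (G2).

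**Choice II.** Let $h=(a,0)$, $v=v^*:=(\mathcal I^{-1}a,-\mu^\top\mathcal I^{-1}a)$ and $\Gamma_*=\sqrt N/p$. The definition of $\mu$ gives $Av^*=h$. By (F1), take $v_k$ of degree $2^{\lfloor\log_2p_k\rfloor}$, depending only on that degree, with $\|v_k-v^*\|_\infty\le C/p_k$.

Since $\bar Q_l$ leaves $b$ unchanged, $A[v^*,\bar Q_lz]=A[v^*,z]$. Also $\|v^*-\bar Q_lv^*\|\le C/p_l$. Hence $\|(G_k-N_kA)v^*\|\le CN_k/p_k$. For $z\in V_K$,

$$G_K[u_K-v_K,z]=(NA-G_K)[v^*,z]+G_K[v^*-v_K,z],$$

so $\|u_K-v_K\|\le C/p$. The sum in $\Gamma$ has at most one nonzero term for each dyadic range of $p_{k-1}$, of size at most $Cp_{k-1}^{1/(2\nu)-1}$. Again $\Gamma\le C\Gamma_*$.

By (5) and (F3), both choices satisfy

$$\max_kN_k\|u_k-v\|^2+\sum_kn_k\|u_k-v\|^2\le C\Gamma_*^2,\qquad\|(G_k-N_kA)v\|\le C\sqrt{N_k}\,\Gamma_*.\tag{7}$$

Let $\theta_k^\circ=(\beta_k^\circ,g_k^\circ)$ be driven by $n_kA[\theta_0,\cdot]+\xi_k$. For $x\in\mathcal H$, let $Sx$ be the final term of the sequence driven by $n_kA[x,\cdot]$. By linearity,

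$$\theta_K^\circ=S\theta_0+\sum_{i\le N}\zeta_i,$$

where the $\zeta_i$ are independent and centered, one for each subject.

**Lemma A.2** (Linearized estimator). *The following hold, and (a) and (b) use only (G1) and (G2).*

*(a) $\|(S-I)P_j\theta_0\|\le C(j/p)^{1/(2\nu)-q}p^{-q}$ for $1\le j\le p$, and $\|S\theta_0-\theta_0\|\le Cp^{-q}$.*

*(b) $\|\zeta_i\|\le CN^{-1/2}$ and $\sum_i\mathbb E\|\zeta_i\|^2\le Cp/N$.*

*(c) $\sqrt Na^\top(\beta_K^\circ-\beta_0)=N^{-1/2}\sum_k\xi_k[v^*]+O_P(p^{-1}+\sqrt Np^{-q-1})$.*

*Proof.* Let $x\in\mathcal S_j$ with $j\le p$, and let $m$ be the number of batches with $p_k<j$. Then $N_m\le Cj^{1/\nu}$. Apply (3), and (4) with $k=m+1$:

$$\begin{aligned}N\langle Sx-x,h\rangle&=\sum_{k\le m}n_kA[x,u_k]-G_m[x,u_{m+1}]\\&=\sum_{k\le m}n_kA[x,u_k-v]-G_m[x,u_{m+1}-v]+(N_mA-G_m)[x,v].\end{aligned}$$

By (7), the absolute value is at most $C\Gamma_*j^{1/(2\nu)}\|x\|$.

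Split $P_j\theta_0$ into $P_0\theta_0$ and the pieces $(P_{j_i}-P_{j_{i+1}})\theta_0$, where $j_i=\lfloor2^{-i}j\rfloor$. The first part is reproduced exactly, and the piece with $j_i\ge1$ has norm at most $Cj_i^{-q}$. Since $q<1/(2\nu)$, a geometric sum gives

$$N|\langle(S-I)P_j\theta_0,h\rangle|\le C\Gamma_*j^{1/(2\nu)-q}.$$

The remainder $x=(I-P_p)\theta_0$ satisfies $\langle x,h\rangle=A[x,v]=0$. Thus

$$N|\langle Sx-x,h\rangle|=\Big|\sum_kn_kA[x,u_k-v]\Big|\le C\sqrt N\,\Gamma_*p^{-q}.$$

Choice I now gives (a). Choice II bounds the bias of $a^\top\beta_K^\circ$ by $Cp^{-q-1}$.

For the noise, (3) gives $N\langle\sum_i\zeta_i,h\rangle=\sum_k\xi_k[u_k]$. Under Choice I, the variance of the right side is at most $CN$. A subject in batch $k$ contributes at most $C\|u_k\|_\infty\le Cp_k(N/N_k)^{1/2}\le C\sqrt N$ to it. Summing over an orthonormal basis of $V_K$, and taking the supremum over $h$, gives (b). Under Choice II, the variance of $\sum_k\xi_k[u_k-v^*]$ is at most $CN/p^2$. This gives (c). $\square$

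### A.2. Proof of Theorem 4.1

Fix $0<\epsilon<\min\{(\alpha-3\nu/2)/3,\ 1/2-\alpha\}$. Put $r_k=N_k^{-\alpha+\epsilon}$ and $s_l=\theta_0-\bar Q_l\theta_0$, so that $\|s_l\|\le CN_l^{-\alpha}$.

**Step 1: A good event.** Let $\Omega$ be the event that, for every $k\le K$,

$$\|\theta_k^\circ-\theta_0\|\le r_k,\qquad\Big\|\sum_{l\le k}\bar Q_l^*\{H_l(\theta_0)-n_lA\}\bar Q_l\Big\|\le N_kr_k,\qquad\Big\|\sum_{l\le k}\{H_l(\theta_0)-n_lA\}s_l\Big\|\le N_kr_k^2.$$

We apply (F4) to each bound. For the first, use Lemma A.2 with horizon $k$. In the second, each subject contributes an operator of bounded norm and rank at most $Cp_k$, hence of Hilbert–Schmidt norm at most $C\sqrt{p_k}$. In the third, the contributions are bounded and have total variance at most $CN_k^{1-2\alpha}$.

Each bound therefore fails with probability at most $2\exp(-cN_k^\epsilon)$. The $N_k$ are distinct integers, all at least $n_1$, so $\mathbb P(\Omega)\to1$. We work on $\Omega$.

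**Step 2: An exact error equation.** Put $e_k=\tilde\theta_k-\theta_0$, $z_k=\tilde\theta_k-\theta_k^\circ$ and $E_k=\tilde H_k-G_k$. For $v\in V_k$,

$$(E_k-E_{k-1})[e_k,v]=\{H_k(\tilde\theta_k)-n_kA\}[e_k+s_k,v].$$

Subtract the recursion for $\theta_k^\circ$ from (1) and use this identity. It follows that (1) holds exactly when $z_k$ is driven by $\langle F_k-F_{k-1},\cdot\rangle$, where

$$F_k=-E_ke_k+\sum_{l\le k}\Big(U_l(\tilde\theta_l)-U_l(\theta_0)+H_l(\tilde\theta_l)e_l+\{H_l(\tilde\theta_l)-n_lA\}s_l\Big).$$

The event terms cancel in the difference of scores, so $F_k\in\mathcal H$.

Suppose $\|z_l\|\le r_l$ for all $l\le k$. Then $\|e_l\|\le2r_l$, and $\|e_l\|_\infty\le Cp_lr_l\le1$ by (F1) and (F2). Taylor's formula gives

$$\begin{aligned}|\{H_l(\tilde\theta_l)-H_l(\theta_0)\}[x,y]|&\le C\sum_i\int_0^1|e_lxy|(X_i,t)\,dt,\\|U_l(\tilde\theta_l)[y]-U_l(\theta_0)[y]+H_l(\tilde\theta_l)[e_l,y]|&\le C\sum_i\int_0^1|e_l^2y|(X_i,t)\,dt.\end{aligned}\tag{8}$$

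Bound one factor $e_l$ by its supremum. With $\Omega$ and (F3), this yields

$$\|E_k\|\le CN_kp_kr_k=o(N_k),\qquad\|F_k\|\le CN_kp_kr_k^2\le Cp_k^{-1/2}N_k^{1-\alpha-\epsilon}.\tag{9}$$

The same bounds hold at all earlier indices. Indices in $\mathcal K$ have distinct degrees, so the sum in (6) with horizon $k$ is at most

$$C\sum_{j\le p_k}j^{(1-2\alpha-2\epsilon)/\nu-1}\le CN_k^{1-2\alpha-2\epsilon}.$$

Choice I then gives

$$\|z_k\|\le CN_k^{-\alpha-\epsilon}\le r_k.\tag{10}$$

**Step 3: Induction.** Suppose the iterates before $k$ exist and satisfy $\|z_l\|\le r_l$. Take a trial value $z\in V_k$ with $\|z\|\le r_k$. Evaluate $F_k$ at $\tilde\theta_k=\theta_k^\circ+z$, and let $z'$ solve step $k$ of the driven recursion. Step 2 gives $\|z'\|\le CN_k^{-\alpha-\epsilon}\le r_k$.

By Brouwer's theorem, the continuous map $z\mapsto z'$ has a fixed point. It solves (1) and satisfies (10), with a constant that does not depend on $k$. Equation (1) is the stationarity condition of a concave function. Its negative Hessian at this solution is $G_k+E_k$, which is positive definite on $V_k$. So the solution is unique.

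The rate now follows from (10) and Lemma A.2(a),(b).

**Step 4: Efficiency.** The condition $\nu>1/(2q+2)$ gives $\alpha+\nu>1/2$. Use Choice II. The functions $v_K$ and $\bar Q_lv_K=v_l+\bar Q_l(v_K-v_l)$ are uniformly bounded, the latter by (F2). Bounding $y$ by its supremum in (8), and using $\Omega$, gives $|\langle F_K,v_K\rangle|\le CNr_K^2$. By (6),

$$|a^\top(\tilde\beta_K-\beta_K^\circ)|\le Cr_K^2+Cp^{-1}N^{-\alpha-\epsilon}=o(N^{-1/2}),$$

because $2\alpha-2\epsilon>\alpha+\nu$. Lemma A.2(c) now gives

$$\sqrt Na^\top(\tilde\beta_K-\beta_0)=N^{-1/2}\sum_k\xi_k[v^*]+o_P(1).$$

The sum consists of $N$ bounded, centered i.i.d. terms of variance $A[v^*]=a^\top\mathcal I^{-1}a$, so the central limit theorem applies. Finally, (9) and (G2) give

$$Na^\top\tilde\Sigma a=\langle h,u_K\rangle+o(1)=a^\top\mathcal I^{-1}a+o(1).\qquad\square$$

### A.3. Proof of Theorem 4.2

We construct a law under which a wrong parameter $\theta_*$ has zero expected score in every direction of low degree. We then show that the monomial algorithm converges to $\theta_*$.

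**Step 1: An oscillation.** Let $J=\bar p_1+\lceil2\log_2N\rceil$. Let $\chi$ be the indicator of $[1/8,1/4]$ convolved $J$ times with the uniform density on $[0,1/(8J)]$. Put $\psi(t)=\chi(t)\cos(16\pi Jt)$. This function is supported in $[1/8,3/8]$, and $\|\psi^{(s)}\|_\infty\le(67J)^s$ for $s<J$.

The Fourier transform of $\chi$ vanishes to order at least $J$ at every nonzero multiple of $16\pi J$. Hence $\psi$ is orthogonal to all polynomials of degree less than $J$. Also $\int\psi(t)\cos(16\pi Jt)\,dt=\frac12\int\chi=1/16$, so $1/16\le\|\psi\|_{L^2}\le1$.

**Step 2: The law.** Call a law a *base law* if $X$ is uniform on $\{\pm1\}$ and the following hold. Its parameter $\theta_*=(\beta_*,g_*)$ has $|\beta_*|<B$ and polynomial $g_*$ of Hölder norm less than $B$. Its censoring hazards are smooth functions from $[0,1]$ to $(0,B)$. For such a law,

$$\mathbb P(Y\ge t\mid X=x)=e^{-\theta_*(x,t)}w(t)\{1+x\mu(t)\},$$

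with $w$ and $\mu$ smooth and $\sup|\mu|<1$. In this proof $w$ and $\mu$ refer to the base law, and constants may depend on it.

Fix a small $\eta>0$ and put $\mu_1=\mu-\eta\psi/J$. Define a new law by replacing $\mu$ with $\mu_1$ in the displayed at-risk probability and setting

$$\beta_0=\beta_*+\delta,\qquad e^{g_0}=e^{g_*}\,\frac{1+\eta J^{-q}\psi/w}{\cosh\delta+\mu_1\sinh\delta}.$$

One subject's expected score at $\theta_*$ in direction $v=(b,g)$ is $\mathbb E\int_0^Yv(e^{\theta_0}-e^{\theta_*})\,dt$. Averaging over $x=\pm1$ shows that it equals $\eta J^{-q}\int\psi g+b\,\Xi(\delta)$, where

$$\Xi(\delta)=\int_0^1\big\{(w+\eta J^{-q}\psi)\tanh(\delta+\operatorname{artanh}\mu_1)-w\mu_1\big\}\,dt.$$

By (F1) and Step 1, $\int\psi\mu=O(J^{-2})$. So for large $J$ we have $-\Xi(0)\asymp\eta^2J^{-q-1}$, while $\Xi'\asymp1$ on $[0,1]$. Choose $\delta\asymp\eta^2J^{-q-1}$ to be the root of $\Xi$. Then

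$$\mathbb EU_k(\theta_*)[(b,g)]=n_k\,\eta J^{-q}\int\psi g.\tag{11}$$

The $s$th derivative of $g_0-g_*$ is $O(\eta J^{s-q})$ for $s\le\lceil q\rceil$, so its Hölder norm is $O(\eta)$. The total hazards and event hazards change uniformly by $O(\eta)$. The same is true of their differences, the censoring hazards. For small $\eta$, the construction therefore defines a law in $\mathcal M$.

**Step 3: The lift controls every high coefficient.** Let $\Omega_k$ be the following event. Every run of $L\ge\sqrt j$ consecutive subjects ending at an index $j\in[n_1,N_k]$ contains, for each $x=\pm1$, at least $cL$ subjects with $(X,Y)=(x,1)$. By Hoeffding's inequality,

$$\mathbb P(\Omega_K^c)\le\sum_{j\ge n_1}2je^{-c\sqrt j}\to0.$$

Write $e_l=\tilde\theta_l-\theta_*$, which lies in $V_l$ once $p_1\ge\deg g_*$. Let $k\ge2$, and suppose that $\Omega_{k-1}$ holds and $\|e_l\|_\infty\le1$ for $l<k$. Then the Hessian terms of any such run sum to at least $cL\|\cdot\|^2$.

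The batches $l<k$ with $\bar p_l\ge p_k$ form a run of length at least $N_{k-1}-\kappa N_k\ge cN_k$. For $\bar p_1\le m<p_k$, the batches with $\bar p_l=m$ all precede batch $k$, because $p_k\le\bar p_{k-1}$. They form a run ending at some $j\ge n_1$, of length at least $cj^{1-\nu}\ge\sqrt j$. Hence (2) gives, for $v\in V_k$,

$$\tilde H_{k-1}[v]\ge cN_k\|v\|^2,\qquad\tilde H_{k-1}[v]\ge c\|Q_mv\|^2\quad(\bar p_1\le m\le p_k).\tag{12}$$

If $v=(b,\sum_ma_mt^m)$, then $Q_mv-Q_{m-1}v=(0,a_mt^m)$. So $|a_m|\le C\sqrt m\,\tilde H_{k-1}[v]^{1/2}$ for all $m>\bar p_1$. By (11) and Step 1,

$$\big|\{\mathbb EU_k(\theta_*)\}[v]\big|\le C\sum_{m\ge J}|a_m|(3/8)^m\le CN^{-2}\tilde H_{k-1}[v]^{1/2}.\tag{13}$$

**Step 4: Convergence to $\theta_*$.** Put $W_k=\tilde H_k[e_k]$, and let $Z_k$ be the norm of the functional $U_k(\theta_*)$ on $V_k$. One subject's score in direction $v$ has second moment at most $C\|v\|^2$. Hence $\mathbb EZ_k^2\le Cp_k$ for $k\ge2$. Since $p_1<J$, (11) vanishes on $V_1$, so $\mathbb EZ_1^2\le Cn_1p_1$.

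On $\Omega_1$, the function $\ell_1$ is $cn_1$-strongly concave on the ball of radius $c/p_1$ about $\theta_*$ in $V_1$. Since $Z_1/n_1=o_P(1/p_1)$, its maximizer exists and satisfies $\|e_1\|\le CZ_1/n_1$ with probability tending to one. We may therefore condition on a first batch for which $\Omega_1$ holds, $\|e_1\|_\infty\le1$ and $W_1\le n_1^{3\nu/2}$.

Let $\tau$ be the first $k$ at which $\Omega_k$ fails or $W_k>N_k^{2\nu}$. We show by induction that $\|e_k\|_\infty\le1$ for $2\le k\le\tau$. By (12), equation (1) has a unique solution, and $\|e_{k-1}\|_\infty\le CN_k^{2\nu-1/2}$. For $y=e_k-e_{k-1}$, concavity gives

$$cN_k\|y\|^2\le U_k(\tilde\theta_k)[y]\le U_k(\tilde\theta_{k-1})[y]\le Cp_k\|y\|.$$

So $\|y\|_\infty\le Cp_k^2/N_k$. As $\nu<1/4$, the induction is complete.

Taking $v=e_k$ in (1) gives

$$W_k=W_{k-1}+2U_k(\tilde\theta_k)[e_k]+H_k(\tilde\theta_k)[e_k]-\tilde H_{k-1}[y].$$

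Since $x^2e^x\le2x(e^x-1)$ for $x\le1$, the two middle terms sum to at most $2U_k(\theta_*)[e_k]$. Completing the square in $y$ with (12), we get

$$W_k\le W_{k-1}+2U_k(\theta_*)[e_{k-1}]+CZ_k^2/N_k\qquad(2\le k\le\tau).$$

By (13), the expected increment given the past is at most $Cp_k/N_k$. Thus $\mathbb EW_{k\wedge\tau}\le CN_k^{3\nu/2}$. Markov's inequality gives

$$\mathbb P\big(W_\tau>N_\tau^{2\nu},\ 2^in_1\le N_\tau<2^{i+1}n_1\big)\le C(2^in_1)^{-\nu/2}.$$

Summing over $i\ge0$ and adding $\mathbb P(\Omega_K^c)$ shows that $\mathbb P(\tau\le K)\to0$. When $\tau>K$, we have $\tilde H_K\succeq cN$ on $V_K$. So with probability tending to one,

$$|\tilde\beta_K-\beta_*|\le CN^{\nu-1/2}\le N^{-1/4},\qquad\tilde\Sigma\le C/N.\tag{14}$$

Part (a) follows from the base law with $\theta_*=0$ and censoring hazard $1$.

**Step 5: A fixed law.** We iterate the construction. At stage $i$, start from a base law with coefficient $\beta_{*,i}$ and choose $\eta_i>0$. Use $N=2^{n_1}$ and single-subject batches after the first. Take $n_1\ge i$ so large that (14) has probability at least $1-1/i$ and

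$$\delta_i\ge(\log N)^{-q-2}+N^{-1/4}.$$

To obtain the next base law, keep the coefficient $\beta_{*,i}+\delta_i$. Approximate $g_0$ by a polynomial in $C^{\lceil q\rceil}$, and approximate the censoring hazards uniformly by smooth ones.

For a fixed sample size, the law of the data is continuous in total variation under uniform changes of the hazards. We can therefore make all later changes so small that the probability of the stage-$i$ event (14) moves by at most $1/i$ in total. We also make the changes summable, in Hölder norm for $g_0$ and uniformly for the censoring hazards. The limit law lies in $\mathcal M$ and has $\beta_0\ge\beta_{*,i}+\delta_i$ for every $i$. This proves (b). $\square$

### A.4. Proof of Theorem 4.3 and Corollary 4.4

By (10), we may replace $\tilde\theta_K$ with $\theta_K^\circ$. Let $\Pi_j$ be the $A$-orthogonal projection onto $\mathcal S_j$, and put

$$G_k'[v]=\sum_{l\le k}n_lA[\Pi_{\bar p_l}v].$$

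This family also satisfies (G1) and (G2). Let $u_k'$, $S'$ and $\theta_k'$ be its analogues of $u_k$, $S$ and $\theta_k^\circ$. Complete $(\phi_j)_{j\ge1}$ with an $A$-orthonormal basis $\phi_{-d},\dots,\phi_0$ of $\mathcal S_0$. Every $G_k'$ is diagonal in the resulting basis.

**Step 1: The two families are close.** Let $\|x\|=1$ and $y=(I-P_j)x=(0,g)$. Then $(\Pi_j-P_j)x=\Pi_jy$ and $\|\Pi_jy\|\le C\|P_jAy\|$, where $Ay=(\int w\mu g,\ wg)$.

By (F1), replacing $w$ and $w\mu$ with polynomials of degree $L$ changes $P_jAy$ by at most $C/L$. After this replacement, Legendre components of $g$ of degree above $j+L$ contribute nothing. Hence

$$|A[\Pi_jx]-A[P_jx]|\le C/L+C\|(P_{j+L}-P_j)x\|.$$

The number of subjects sharing one look-ahead degree is at most $\omega=CN/p+\max_kn_k=o(N)$. Also $\sum_j\|(P_{j+L}-P_j)x\|^2\le L$. By Cauchy–Schwarz,

$$\max_k\|G_k-G_k'\|\le CN/L+C\sqrt{NL\omega}.$$

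Letting $L\to\infty$ slowly shows that the left side is $o(N)$.

**Step 2: The two solutions are close.** Use Choice I with the same $h$ for both families, and put $x_k=u_k-u_k'$. Diagonality gives $u_k'=\Pi_{p_k}u_K'$, so $\|u_k'\|\le C$. Subtracting the two versions of (4) gives, for $z\in V_k$,

$$G_k[x_k,z]=(G_k'-G_k)[u_k',z]-\sum_{l>k}n_lA[x_l,z].$$

Fix $\delta\in(0,1)$. When $N_k\ge\delta N$, this implies

$$\|x_k\|\le o(1)+C(\delta N)^{-1}\sum_{l>k}n_l\|x_l\|.$$

Gronwall's inequality gives $\|x_k\|=o(1)$, uniformly in these $k$ and in $h$.

Let $m$ be the last index with $N_m<\delta N$. Then $\|u_m\|\le C\|u_{m+1}\|\le C$ eventually. Lemma A.1 with horizon $m$ gives $\sum_{k\le m}n_k\|u_k\|^2\le C\delta N$. Since $\delta$ is arbitrary,

$$\sup_h\sum_kn_k\|x_k\|^2=o(N).$$

By (3), $\|S-S'\|\to0$, and the noise parts of $\theta_K^\circ$ and $\theta_K'$ differ by $o(p/N)$ in mean square.

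For the means, split $\theta_0$ at degree $j=\lfloor\delta p\rfloor$ and apply Lemma A.2(a) to both families:

$$\|(S-S')\theta_0\|\le C\|S-S'\|j^{-q}+C\delta^{1/(2\nu)-q}p^{-q}.$$

Letting $\delta\downarrow0$ after the limit gives $\|\theta_K^\circ-\theta_K'\|=o_P(N^{-\alpha})$.

**Step 3: Solving the diagonal recursion.** For $j\le p$, let

$$M_j=\sum_kn_k1\{p_k\ge j\},\qquad \bar M_j=\sum_kn_k1\{\bar p_k\ge j\}.$$

Coordinate $j$ is zero until it becomes active, after which its recursion telescopes. With $\gamma_j=A[\theta_0,\phi_j]$ also for $j\le0$, we obtain

$$A[\theta_K',\phi_j]=\frac{M_j\gamma_j+\sum_{k:\,p_k\ge j}\xi_k[\phi_j]}{\bar M_j}.$$

The noise terms are uncorrelated across $j$, with variances $M_j/\bar M_j^2\le C/N$.

Let $\zeta_i'$ be the per-subject noise vectors. The variance of $A[\sum_i\zeta_i']$ is at most

$$\sum_i\mathbb E\big(A[\zeta_i']^2\big)+2\sum_jM_j^2/\bar M_j^4\le Cp/N^2,$$

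by Lemma A.2(b). The cross term between noise and bias has variance at most $Cp^{-2q}/N$. Both fluctuations are $o_P(N^{-2\alpha})$, so

$$A[\theta_K'-\theta_0]=\sum_{j\le p}\Big\{\Big(1-\frac{M_j}{\bar M_j}\Big)^2\gamma_j^2+\frac{M_j}{\bar M_j^2}\Big\}+\sum_{j>p}\gamma_j^2+o_P(N^{-2\alpha}).\tag{15}$$

For $j\le0$ we have $M_j=\bar M_j=N$. Since $\max_kn_k=o(N)$, uniformly in $1\le j\le p$,

$$M_j/N=1-(j/p)^{1/\nu}+o(1),\qquad\bar M_j/N=1-\kappa(j/p)^{1/\nu}+o(1).$$

The variance terms in (15) thus form a Riemann sum equal to $(\mathcal V+o(1))p/N$.

Likewise $1-M_j/\bar M_j=\varphi(j/p)+o(1)$. Since $\sum_{j>m}\gamma_j^2\le Cm^{-2q}$, this substitution costs $o(p^{-2q})$ over $j>\delta p$. Both factors are at most $C(j/p)^{1/\nu}$, so the indices $j\le\delta p$ contribute at most $C\delta^{2/\nu-2q}p^{-2q}$ to either sum. This proves the first expansion.

The pooled estimator is the case $K=1$, to which (10) and (15) also apply. There $\theta_1^\circ=\theta_1'$ and $M_j=\bar M_j=N$, which gives the second expansion. $\square$

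*Proof of Corollary 4.4.* (a) Here $g_0$ lies in the Sobolev space $H^2$. The $L^2$ error of degree-$m$ polynomial approximation is at most $Cm^{-2}\|g\|_{H^2}$ (DeVore & Lorentz, 1993), and polynomials are dense in $H^2$. Hence $\sum_{j>m}\gamma_j^2=o(m^{-4})$. Splitting at $\delta p$ as above shows that both bias sums are $o(p^{-4})=o(p/N)$.

(b) Let $L$ be the limit. Summation by parts shows that the two losses, multiplied by $N^{1-\nu}$, tend to $\mathcal BLC_0^{-2q}+\mathcal VC_0$ and $LC_0^{-2q}+C_0$. The ratio of their minima over $C_0$ is $\mathcal B^\nu\mathcal V^{1-\nu}$. At $\kappa=0$ we have $\mathcal V=1/(1+\nu)$ and $\mathcal B=2/(1+\nu)$. Finally, $2^\nu<1+\nu$ by strict convexity. $\square$
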